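# The Cost of Sampling Event Times First under a Diffusive Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional importance sampler of Kim and Shkolnik estimates the probability of at least $\mu n$ events by time $T$. It draws uniform arrival times first and then simulates the intensity under its original dynamics. We ask how much the best possible law of arrival times can gain. Suppose that the intensity is $n$ times a locally nondegenerate scalar diffusion with small jumps, which can carry the count to the threshold. Then every law leaves a second moment of at least $\exp((c-o(1))\sqrt n)$, for an explicit $c>0$. If the variance rate of the diffusion is at most $\sigma^2$ times its level, a critical Hawkes law achieves at most $\exp((1+o(1))\sigma T\sqrt{n/2})$, under growth conditions and a floor on the intensity. The constants match for a homogeneous default pool with a square-root factor, contagion, and a baseline rate that vanishes more slowly than $n^{-1/2}$. In that pool, uniform times have a superexponential second moment, and even the best law eventually loses to plain Monte Carlo.

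## 1. Introduction

Tail probabilities of event counts, such as the number of defaults in a credit portfolio, are usually computed by simulation. Kim and Shkolnik [KS21] introduced a particularly simple scheme, called conditional importance sampling (cIS). It places the required number of arrivals uniformly before the horizon, simulates the intensity around them, and returns a likelihood ratio. Every path hits the target event. When bridge transforms are available, the intensity has to be sampled only at the arrival times.

The scheme makes two separate choices: the arrival times come first, and their law is uniform. The first choice is what makes the simulation convenient. This paper keeps it and optimizes over the second. We call the resulting schemes *times-first samplers*.

Our results are easiest to state for a pool of $n$ names with a common default intensity and a threshold of $\mu n$ defaults. The intensity consists of a square-root factor with volatility $\sigma$, contagion jumps of order $1/n$, and a baseline $a_n$ with $n^{-1/2}\ll a_n\ll1$. For this pool, we prove the following.

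| Law of the arrival times | Logarithm of the second moment |
|---|---|
| Uniform (cIS) | grows faster than $n$ |
| Critical Hawkes (Section 3) | $(1+o(1))\,\sigma T\sqrt{n/2}$ |
| Any law | at least $(1-o(1))\,\sigma T\sqrt{n/2}$ |

The constant does not depend on the threshold, the mean reversion or the strength of contagion. Both bounds hold for wider classes of scalar intensities, where the constants need not agree. The lower bound persists if the sampler uses bridge transforms, inspects the factor at $o(\sqrt n)$ fixed dates, or adds a drift of size $o(n^{1/4})$ to the Brownian motion.

The obstruction is that the arrivals reveal the factor. Counts over a window of length $n^{-1/2}$ locate the factor to within about $n^{-1/4}$, which is also how far it moves in that window. A Brownian path drawn independently must therefore agree with the arrivals in about $\sqrt n$ windows, and each agreement costs a constant factor.

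Earlier guarantees concern particular samplers. The large-system results stated in [KS21] assume an almost sure cap on the average intensity, which excludes the pool above. The extension to marked processes in [KS23] also uses uniform times. Samplers that follow the intensity or exploit its transform are developed in [GS10], [GS22], [ZBGG15], [KLM22] and [FS25]. We know of no earlier lower bound over all laws of the arrival times.

Several of our tools are established. The optimal second moment is a version of Sibson's information of order two [Sib69]. Its known value for a Gaussian channel [Ver15] underlies our constant. Shannon information in the Poisson channel is studied in [AW12], and general links between divergences and sampling cost are given in [APSS17] and [CD18]. Our upper bound uses the Lyapunov and subsolution method of [BG08] and [DW07]. The choice of sampler is suggested by the square-root diffusion limit of nearly critical Hawkes processes [JR15]. A Gaussian approximation alone does not settle the problem, because rare large discrepancies between the factor and the arrivals contribute on the same exponential scale.

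Section 2 sets up the problem. Section 3 constructs the Hawkes sampler, and Section 4 gives the lower bounds. Section 5 treats the default pool, and Section 6 concludes. All proofs are in Appendix A.

## 2. Problem Formulation

**2.1. Preliminaries.** Fix $T>0$, $\mu\in(0,1)$ and $\lambda_0>0$, and let $k=\lceil\mu n\rceil$. A counting process $N$ has arrival times $\tau_1<\tau_2<\cdots$ and intensity $n\lambda_{t-}$. For a Brownian motion $W$,
$$
d\lambda_t=b_t\,dt+v_t\,dW_t\ \text{ between arrivals},\qquad
\lambda_t=(1-d_{N_{t-}})\lambda_{t-}+\frac{c_t}{n}\ \text{ at an arrival}. \tag{1}
$$
Here $b,v,c$ are predictable functionals of $(W,N)$, and $d_0,d_1,\ldots\in[0,1]$ are constants. They may all depend on $n$. The term $c_t$ models contagion, and $d_i$ models the removal of a defaulted name.

We assume that (1) has a unique nonnegative, nonexploding strong solution for every prescribed arrival sequence, depending measurably on that sequence. All later assumptions on the coefficients are required for every such sequence.

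The reference measure $\mathrm P$ generates arrivals by comparing the integrated intensity with independent unit exponentials. Given $W$, the density of $\boldsymbol\tau=(\tau_1,\ldots,\tau_k)$ on $\Delta=\{0<\tau_1<\cdots<\tau_k\le T\}$ is therefore
$$
\mathcal J(\boldsymbol\tau,W)=\exp\Big(-n\int_0^{\tau_k}\lambda_t\,dt\Big)\prod_{j=1}^k n\lambda_{\tau_j-}.
$$

**2.2. Objective.** The target is $p_n=\mathrm P(\mathcal E)$, where $\mathcal E=\{N_T\ge k\}$.

A *times-first sampler* is specified by a positive function $q$ on $\Delta$ with integral at most one. It draws $\boldsymbol\tau$ from $q$, draws $W$ independently, and returns $\mathcal L=\mathcal J/q$. With the leftover probability it returns zero. We write $\mathrm Q$ for the sampling measure. The estimator is unbiased, and $q$ may depend on the model in any way. The cIS scheme is the case $q^{\mathrm{unif}}=k!/T^k$.

With $\mathrm E_W$ denoting integration over $W$ alone, the second moment is
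$$
\mathcal M_n(q)=\int_\Delta\frac{\mathrm E_W\mathcal J^2}{q}\,d\boldsymbol\tau .
$$
Normalizing $q$ can only reduce it. Its infimum is thus unchanged if we require every path to hit $\mathcal E$.

Bridge transforms replace $\mathcal L$ by a conditional expectation. To cover them, define
$$
\mathcal S=\sigma(\tau_j,\lambda_{\tau_j}:j\le k),\qquad
\widehat{\mathcal M}_n(q)=\mathrm E^{\mathrm Q}\big(\mathrm E^{\mathrm Q}(\mathcal L\mid\mathcal S)^2\big)\le\mathcal M_n(q).
$$
Conditioning on any larger $\sigma$-field gives a second moment between these two. We bound $\mathcal M_n$ from above and $\widehat{\mathcal M}_n$ from below.

## 3. A Critical Hawkes Sampling Measure

**Assumption U.** There are constants $\sigma,K>0$ and floors $\underline\lambda_n\le\lambda_0$ with $\sqrt n\,\underline\lambda_n\to\infty$ such that $d_i\le K/n$ for $i<k$ and, up to time $\tau_k\wedge T$,
$$
\lambda_t\ge\underline\lambda_n,\qquad v_t^2\le\sigma^2\lambda_t,\qquad |b_t|\le K(1+\lambda_t),\qquad |c_t|\le K .
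$$

**Algorithm 1.** Choose $\varsigma>\sigma$. Put $g=\varsigma\sqrt{2n}$ and $\hat\lambda_0=\lambda_0$.

1. Generate arrivals with intensity $n\hat\lambda_{t-}$. Between arrivals, $\hat\lambda$ decays exponentially at rate $g$, but is held at $\underline\lambda_n$ if it gets there. At an arrival, set $\hat\lambda_t=(1-d_{N_{t-}})\hat\lambda_{t-}+g/n$.
2. If there are fewer than $k$ arrivals by time $T$, return zero.
3. Otherwise, solve (1) along these arrivals with an independent $W$. Return $\mathcal L_{\tau_k}$, where
$$
\mathcal L_t=\exp\Big(n\int_0^t(\hat\lambda_u-\lambda_u)\,du\Big)\prod_{\tau_j\le t}\frac{\lambda_{\tau_j-}}{\hat\lambda_{\tau_j-}} .
$$

This is a times-first sampler, whose density we denote by $q^\varsigma$. Apart from the floor and the factors $1-d_i$, the arrivals form a Hawkes process with kernel $ge^{-gt}$. This kernel has mass one, so the process is critical. Step 1 does not use $b$, $v$ or $c$.

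**Theorem 3.1.** *(Upper bound) Under Assumption U, for every $\varsigma>\sigma$,*
$$
\limsup_{n\to\infty}\frac{\log\mathcal M_n(q^\varsigma)}{\sqrt n}\le\frac{\varsigma T}{\sqrt2}.
$$
*Letting $\varsigma$ decrease to $\sigma$ sufficiently slowly with $n$ gives the bound $\sigma T/\sqrt2$.*

The proof is in Appendix A.1.

## 4. Asymptotic Lower Bounds

The lower bounds need only local information about the model.

**Assumption L.** There are a relatively open set $U\subset(0,\infty)\times[0,1)$ and a continuous function $s:U\to(0,\infty)$ with the following property. While $(\lambda_{t-},N_{t-}/n)$ lies in any fixed compact subset of $U$, the quantities $b_t$, $c_t$ and $nd_{N_{t-}}$ are bounded uniformly in $n$, and
$$
v_t^2/\lambda_{t-}-s(\lambda_{t-},N_{t-}/n)^2\to0\quad\text{uniformly as }n\to\infty .
$$

A *route* is a Lipschitz function $x:[0,t_*]\to(0,\infty)$, with $t_*<T$ and $x(0)=\lambda_0$, whose integral $\ell(t)=\int_0^tx(u)\,du$ satisfies
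$$
\ell(t_*)=\mu,\qquad (x(t),\ell(t))\in U\quad\text{for all }t\le t_* .
$$
It describes a path of the intensity that takes the count to the threshold in time. Define
$$
\Gamma=\sup_{\text{routes}}\int_0^{t_*}s(x(t),\ell(t))\,dt .
$$

**Theorem 4.1.** *(Lower bound for every law) Suppose that Assumption L holds and a route exists. Then $\log p_n=o(\sqrt n)$, and*
$$
\liminf_{n\to\infty}\frac{\log\inf_q\widehat{\mathcal M}_n(q)}{\sqrt n}\ge\frac{\Gamma}{\sqrt2}>0 .
$$

**Remark 4.2.** In this regime the factor drives the tail, so $p_n$ does not decay exponentially. The relative second moment has the same exponent on the scale $\sqrt n$ as the absolute one. Plain Monte Carlo has variance at most $1/4$, so for large $n$ it beats every times-first sampler.

**Corollary 4.3.** *(Uniform times) Under Assumption L, every route gives*
$$
\liminf_{n\to\infty}\frac1n\log\widehat{\mathcal M}_n(q^{\mathrm{unif}})\ge\mu\log\frac{T}{t_*}.
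$$

Two natural remedies are to inspect the factor occasionally and to tilt it. To model both, fix dates $0=u_0<\cdots<u_r=T$. At time $u_j$, let the sampler draw all arrivals in $(u_j,u_{j+1}]$ from a law that may depend on everything generated so far. It then simulates $W$ on that interval as a fresh Brownian motion plus a drift bounded by a constant $\vartheta_n$. The drift may depend on the past of $W$ and on all arrivals already drawn. The estimator is the likelihood ratio on $\mathcal E$, which we assume exists.

**Corollary 4.4.** *(Inspection and tilting) Suppose that Assumption L holds and a route exists. If $r=o(\sqrt n)$ and $\vartheta_n=o(n^{1/4})$, this estimator has second moment at least $\exp((\Gamma-o(1))\sqrt{n/2})$, even after conditioning on $\mathcal S$. If $\Gamma=\infty$, this holds with any finite constant in its place.*

## 5. Example: Default Clustering in a Homogeneous Pool

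Consider $n$ names, where every surviving name defaults at the rate $X_{t-}$ given by
$$
dX_t=\kappa(\theta-X_t)\,dt+\sigma\sqrt{X_t-a_n}\,dW_t+\frac{\delta}{n}\,dN_t,\qquad X_0=\lambda_0 . \tag{2}
$$
Here $\kappa,\theta,\sigma>0$, $\delta\ge0$, and $0\le a_n\to a<\min(\theta,\lambda_0)$. This is a one-factor counterpart of the default model in [KS21, Section 5.1], with the baseline $a_n$ replacing the idiosyncratic factors.

**Corollary 5.1.** *The following hold for the pool (2). In (ii) and (iii), $\mathcal M_n^*$ denotes either $\inf_q\mathcal M_n(q)$ or $\inf_q\widehat{\mathcal M}_n(q)$.*

*(i) For uniform times, $n^{-1}\log\widehat{\mathcal M}_n(q^{\mathrm{unif}})\to\infty$.*

*(ii) If $a=0$, then $\log\mathcal M_n^*\ge(1-o(1))\,\sigma T\sqrt{n/2}$. If also $\sqrt n\,a_n\to\infty$, then*
$$
\log\mathcal M_n^*=(1+o(1))\,\sigma T\sqrt{n/2},
$$
*and Algorithm 1 attains this rate with $\varsigma\downarrow\sigma$ sufficiently slowly.*

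*(iii) If $a>0$, all limit points of $n^{-1/2}\log\mathcal M_n^*$ lie in $[\Gamma/\sqrt2,\ \sigma T/\sqrt2]$. Here $\Gamma>0$, and $\Gamma\to\sigma T$ as $a\downarrow0$.*

Part (ii) also shows that no times-first sampler improves the constant in Theorem 3.1 over the class of models satisfying Assumption U.

**Remark 5.2.** These are statements about large systems, and they do not conflict with the small errors reported in [KS21]. At the values $n=100$, $T=1$ and $\sigma=0.1$ used there for the systematic factor, $\sigma T\sqrt{n/2}$ is about $0.7$.

## 6. Conclusion

For the square-root pool with a slowly vanishing baseline, changing the law of the arrival times reduces the second moment of cIS from superexponential to $\exp((1+o(1))\sigma T\sqrt{n/2})$. No law does better.

Three cases remain open. With no baseline, we have only the lower bound. With a fixed positive baseline, we have the order $\sqrt n$ but not the exact constant. Heterogeneous networks, in which the identity of each defaulter matters, lie outside model (1).

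## A. Proofs

### A.1. Proof of Theorem 3.1

We work under $\mathrm Q$ up to time $\tau_k\wedge T$, with $n$ large. A jump cannot take $\hat\lambda$ below the floor, because $K\lambda_0\le g$. Hence $\underline\lambda_n\le\hat\lambda\le\lambda_0+g$. Set
$$
\xi=\frac{2n\lambda}{g},\quad \zeta=\frac{2n\hat\lambda}{g},\quad D=\sqrt\xi-\sqrt\zeta,\quad w=\sqrt{\xi/\zeta},\quad \varrho=\frac{\sigma^2}{\varsigma^2}<1 .
$$
Then $D^2=\zeta(w-1)^2$ and $\zeta\le Cn$. Moreover, $\min(\xi,\zeta)\ge2n\underline\lambda_n/g\to\infty$. Constants $C$ in this proof depend only on $\sigma,\varsigma,K,\lambda_0$.

Fix $\nu\ge0$. For a smooth function $V(\lambda,\hat\lambda)$, Itô's formula shows that $\mathcal L_t^2e^{-\nu N_t/n}V$ has drift $\mathcal L_t^2e^{-\nu N_t/n}\mathcal GV$, where
$$
\mathcal GV=b\,\partial_\lambda V+\frac{v^2}2\partial^2_\lambda V-g\hat\lambda1_{\{\hat\lambda>\underline\lambda_n\}}\partial_{\hat\lambda}V+n(\hat\lambda-2\lambda)V+\frac{n\lambda^2}{\hat\lambda}e^{-\nu/n}V^+ \tag{3}
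$$
and $V^+$ is the value of $V$ after an arrival.

We use $V_\beta=e^{\beta D^2}$ for $\beta\in\{2/3,1\}$. The first choice gives the sharp rate for bounded $D$, and the second controls large $D$. Write $d=d_{N_{t-}}$ and $\zeta'=(1-d)\zeta$, and define
$$
F_\beta(w)=w^4e^{2\beta(1-w)},\qquad R_\beta=\frac{\beta\,wF_\beta(w)}{2(1-d)}\,e^{\beta w/\zeta'},
$$
$$
\Pi_\beta(w)=\varrho\beta^2(w-1)^2+2\beta(w-1)+1-2w^2+F_\beta(w).
$$
Since $\zeta'\ge1$, the term $R_\beta$ is bounded. It tends to $\beta/2$ as $w\to1$ and $n\to\infty$.

**Lemma A.1.** *For each $\epsilon\in(0,1)$ there is a $\nu$ such that, for large $n$ and both values of $\beta$,*
$$
\frac{\mathcal GV_\beta}{gV_\beta}\le\frac\zeta2\Pi_\beta(w)+\frac\beta4+R_\beta+\epsilon(1+D^2).
$$

*Proof.* We have
$$
\partial_\xi D^2=\frac{D}{\sqrt\xi},\qquad \partial_\xi^2D^2=\frac1{2w\xi},\qquad \partial_\zeta D^2=1-w .
$$
After division by $gV_\beta$, the first four terms in (3) are therefore at most, respectively,
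$$
C|D|\big(\xi^{-1/2}+\sqrt{\xi/n}\big),\qquad \frac{\varrho\beta^2D^2}{2}+\frac{\beta}{4w},\qquad \beta\zeta(w-1),\qquad \frac\zeta2(1-2w^2). \tag{4}
$$
The third bound remains valid when $\hat\lambda$ is at the floor, because then $w\ge1$.

We split an arrival into three steps.

- Both $\xi$ and $\zeta$ are multiplied by $1-d$. This preserves $w$ and does not increase $D^2$.
- Next, $\zeta'$ increases by $2$. Since $\sqrt{1+u}\ge1+u/2-u^2/8$ for $u\ge0$, the change in $D^2$ is at most $2(1-w)+w/\zeta'$. The change in $|D|$ is at most one.
- Finally, $2c_t/g$ is added to the first coordinate. Its square root moves by at most $C/\sqrt{n\xi}$, so $D^2$ increases by at most $\chi=C(1+|D|)/\sqrt{n\xi}$.

Because $|D|\le\sqrt\xi+C\sqrt n$, we have $\chi\to0$ uniformly. The last term in (3), divided by $gV_\beta$, is at most
$$
\frac\zeta2F_\beta(w)\exp\big(\beta w/\zeta'+\beta\chi-\nu/n\big).
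$$
For $\alpha_1\ge0$ and $\alpha_2,\alpha_3\in[0,1]$,
$$
e^{\alpha_1+\alpha_2-\alpha_3}\le1+\alpha_1e^{\alpha_1}+2\alpha_2e^{\alpha_1}-\alpha_3/2 .
$$
Also $F_\beta(w)e^{\beta w}\le Cw^2$. The normalized last term is thus at most
$$
\frac\zeta2F_\beta(w)+R_\beta+C(1+|D|)\sqrt{\xi/n}-\frac{\nu\zeta F_\beta(w)}{4n}. \tag{5}
$$

It remains to absorb the errors in (4) and (5). We have $1/w=1-D/\sqrt\xi$ and $|D|/\sqrt\xi=o(1)(1+D^2)$ uniformly. Furthermore,
$$
C(1+|D|)\sqrt{\xi/n}\le\frac\epsilon2(1+D^2)+C_\epsilon\,\frac{\xi}{n}.
$$
If $w\in[1/2,2]$, then $\xi\le C\zeta F_\beta(w)$. The negative term in (5) then absorbs $C_\epsilon\xi/n$ once $\nu$ is large enough. If $w\notin[1/2,2]$, then $\xi\le4D^2$, so $C_\epsilon\xi/n=o(1)D^2$. Adding the bounds proves the lemma. ∎

Put $\eta=1-\varrho$ and take $\epsilon\le\eta/6$. Since $we^{1-w}\le1$,
$$
\Pi_1(w)=-\eta(w-1)^2-w^2\big(1-(we^{1-w})^2\big)\le-\eta(w-1)^2 .
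$$
Taylor expansion at $w=1$ gives
$$
\Pi_{2/3}(w)=-\tfrac49\eta(w-1)^2+O(|w-1|^3).
$$
As $\Pi_{2/3}$ is continuous on $[0,\infty)$ with at most quadratic growth, we also have $\Pi_{2/3}(w)\le C(w-1)^2$ everywhere. Lemma A.1 now gives a constant $C_0$ such that
$$
\mathcal GV_1\le g\big(C_0-\tfrac\eta3D^2\big)V_1,\qquad \mathcal GV_{2/3}\le gC_0(1+D^2)V_{2/3}. \tag{6}
$$

On any fixed range $|D|\le M$, we have $w\to1$ uniformly. For large $n$, it follows that $\frac\zeta2\Pi_{2/3}\le-\eta D^2/6$ and $R_{2/3}\le1/3+\epsilon$ on this range. Hence
$$
\mathcal GV_{2/3}\le g\big(\tfrac12+2\epsilon\big)V_{2/3}\qquad\text{when }|D|\le M. \tag{7}
$$

Choose $\gamma>0$ with $\gamma\sup_D(C_0-\eta D^2/3)e^{D^2}\le\epsilon$, and let $V=V_{2/3}+\gamma V_1\ge1$. By (6), there is an $M$, independent of $n$, such that $\mathcal GV\le0$ when $|D|>M$. Together with (7), this gives
$$
\mathcal GV\le g\big(\tfrac12+3\epsilon\big)V
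$$
in every state, for large $n$.

The process $\mathcal L_t^2\,e^{-\nu N_t/n-g(1/2+3\epsilon)t}\,V$, stopped at $\tau_k\wedge T$, is therefore a nonnegative local supermartingale. It starts at $1+\gamma$. Since $V\ge1$ and $k\le n$,
$$
\mathcal M_n(q^\varsigma)\le(1+\gamma)\exp\big(\nu+gT(\tfrac12+3\epsilon)\big).
$$
Take logarithms, divide by $\sqrt n$, and let $n\to\infty$ and then $\epsilon\downarrow0$. The last assertion of the theorem follows by a diagonal argument. ∎

### A.2. Proof of Theorem 4.1

For any nonnegative $\mathcal S$-measurable $\phi$, the Cauchy–Schwarz inequality gives
$$
\mathrm E^{\mathrm P}(\phi;\mathcal E)^2=\mathrm E^{\mathrm Q}\big(\mathrm E^{\mathrm Q}(\mathcal L\mid\mathcal S)\,\phi\big)^2\le\widehat{\mathcal M}_n(q)\,\mathrm E^{\mathrm Q}(\phi^2;\mathcal E). \tag{8}
$$
We construct a $\phi$ with a large $\mathrm P$-mean and with $\mathrm E_W\phi^2\le e^{o(\sqrt n)}$ for every prescribed arrival sequence.

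**Step 1: windows.** Fix a route and extend $x$ as a constant beyond $t_*$. Choose $\epsilon\in(0,t_*)$ so that $t_*+2\epsilon<T$ and $(x,\ell)$ stays in $U$ up to time $t_*+2\epsilon$.

Fix $A\ge2$ and put $t_i=iA/\sqrt n$. Consider the windows $I_i=(t_i,t_{i+1}]$ with $t_i\le t_*+\epsilon$. For large $n$ there are at most $T\sqrt n/A$ of them. Write $x_i=x(t_i)$, $\ell_i=\ell(t_i)$ and $s_i=s(x_i,\ell_i)$. All $s_i$ lie in an interval $[s_-,s_+]\subset(0,\infty)$ that does not depend on $A$ or $n$.

For $u\in[0,A]$ and $t=t_i+u/\sqrt n$, define
$$
B^i(u)=\frac{n^{1/4}(\lambda_t-\lambda_{t_i})}{s_i\sqrt{x_i}},\qquad
H^i(u)=\frac{N_t-N_{t_i}-\sqrt n\,\lambda_{t_i}u}{n^{1/4}\sqrt{x_i}},
$$
and let $\rho_i(t)=|\lambda_t-x_i|+|N_t/n-\ell_i|$. Call $I_i$ *regular* if

- each of its points is within $n^{-3/4}$ of an arrival in $I_i$;
- it contains at most $2Ax_i\sqrt n$ arrivals; and
- $\rho_i\le n^{-1/8}$ at its first arrival.

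Let $\tilde B^i(u)$ be the value of $B^i$ at the arrival in $I_i$ nearest to $t$, or zero if there is none. Let $B,B'$ be independent standard Brownian motions. For a number $s>0$, put
$$
H(u)=s\int_0^uB(u')\,du'+B'(u).
$$

**Lemma A.2.** *Take any sequence of windows, one for each $n$, with $s_i\to s$.*

*(a) Under $\mathrm P$, condition on any pasts up to $t_i$ with $\rho_i(t_i)\le n^{-1/8}/2$. Then $I_i$ is regular with probability tending to one, and $(B^i,\tilde B^i,H^i)\Rightarrow(B,B,H)$.*

*(b) Prescribe the arrivals, and condition on any pasts of $W$ up to the first arrival in $I_i$ for which $I_i$ is regular. Then $\tilde B^i-\tilde B^i(0)\Rightarrow B$.*

*Proof.* For (a), stop when $\rho_i$ first exceeds $2n^{-1/8}$. Until then, Assumption L applies on a fixed compact set. In particular, $\lambda_t/x_i\to1$ and $v_t^2/(s_i^2x_i)\to1$ uniformly.

The window has $O_{\mathrm P}(\sqrt n)$ arrivals before stopping. Drift and jumps therefore contribute $O_{\mathrm P}(n^{-1/4})$ to $B^i$. The continuous martingale part of $B^i$ has quadratic variation rate tending to one. Thus $\rho_i$ moves by $O_{\mathrm P}(n^{-1/4})$, and stopping occurs with vanishing probability.

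The process $H^i-s_i\int_0^{\cdot}B^i$ is the compensated count divided by $n^{1/4}\sqrt{x_i}$. Its jumps vanish, and its predictable quadratic variation rate $\lambda_t/x_i$ tends to one. It is orthogonal to the continuous martingale above. The martingale central limit theorem [EK86, Theorem 7.1.4] gives joint convergence of these two martingales to $(B,B')$.

The count in the window is consequently $(1+o_{\mathrm P}(1))Ax_i\sqrt n$. Before stopping, the intensity is at least $nx_i/2$. An empty interval of length $n^{-3/4}$ before stopping therefore has probability $O(n^{1/4}e^{-n^{1/4}/C})$. This proves regularity. On the scale of $u$ the gaps vanish, so $\tilde B^i-B^i\to0$ uniformly in probability.

For (b), repeat the argument for $B^i$, starting at the first arrival. Regularity supplies the bounds on the number of jumps and on the gaps. ∎

The windows and pasts in the lemma are arbitrary. By passing to subsequences, the estimates that we derive from it hold uniformly over them.

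**Step 2: a test function for one window.** For $j=1,\ldots,m$, let $\omega_j=j\pi/A$ and $e_j(u)=\sqrt{2/A}\cos(\omega_ju)$. Define
$$
Z^i_j=\omega_j\int_0^Ae_j\tilde B^i\,du,\qquad Y^i_j=\int_0^Ae_j\,dH^i .
$$
Because $\int_0^Ae_j=0$, the value $\lambda_{t_i}$ cancels from both expressions. Thus $Y^i$ depends only on the arrival times. The vector $Z^i$ depends only on those times and on the values of $\lambda$ at them. Both are continuous in the uniform norm of the paths, as integration by parts shows for $Y^i$.

Write $Z,Y$ for the same functionals of $(B,H)$. Then
$$
Z_j=-\sqrt{2/A}\int_0^A\sin(\omega_ju)\,dB,\qquad Y_j=r_jZ_j+\int_0^Ae_j\,dB',\qquad r_j=s/\omega_j .
$$
The variables $Z_j$ and $Y_j-r_jZ_j$ are independent standard normals. Set
$$
f_s(z,y)=\prod_{j=1}^m(1+2r_j^2)^{1/4}\exp\Big(-\frac{(y_j-r_jz_j)^2}{2}+\frac{y_j^2}{2(1+2r_j^2)}\Big).
$$
The Gaussian identity $\mathrm Ee^{-(y-rZ_1)^2}=(1+2r^2)^{-1/2}e^{-y^2/(1+2r^2)}$ yields
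$$
\mathrm Ef_s(Z,y)^2=1\ \text{ for every fixed }y,\qquad \mathrm Ef_s(Z,Y)=\prod_{j=1}^m(1+2r_j^2)^{1/4}. \tag{9}
$$
By Euler's product formula, the last expression increases, as $m\to\infty$, to
$$
\Psi(s)=\Big(\frac{\sinh(\sqrt2\,sA)}{\sqrt2\,sA}\Big)^{1/4}.
$$
Fix $m$ so that it is at least $3\Psi(s)/4$ throughout $[s_-,s_+]$.

Next define
$$
G^\pm=\big\{\pm B(A)>1/M,\ \ \sup|B|<M,\ \ \sup|H|<M,\ \ |Y|<M\big\}.
$$
Changing the signs of $B$ and $B'$ preserves $f_s(Z,Y)$. As $M\to\infty$, therefore, $\Pr(G^\pm)$ increases to $1/2$, and $\mathrm E(f_s(Z,Y);G^\pm)$ increases to half the product in (9). Both quantities are lower semicontinuous in $s$ by Fatou's lemma. By compactness, we can fix one $M$ such that
$$
\Pr(G^\pm)>\tfrac13,\qquad \mathrm E\big(f_s(Z,Y);G^\pm\big)>\tfrac13\Psi(s)\qquad\text{for all }s\in[s_-,s_+]. \tag{10}
$$

Call $I_i$ *tested* if $t_{i+1}\le t_*-\epsilon$. For a tested window, put
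$$
\phi_i=f_{s_i}(Z^i,Y^i)\,1\{|Y^i|<M,\ I_i\text{ regular}\}.
$$
For the other windows, put $\phi_i=1$. Let $\phi$ be the product of the $\phi_i$, computed using only the first $k$ arrivals. It is $\mathcal S$-measurable.

**Step 3: prescribed arrivals.** With the arrivals fixed, $Y^i$ is deterministic, and the regularity of $I_i$ is known at its first arrival. The functions $f_s(\cdot,y)^2$, for $s\in[s_-,s_+]$ and $|y|\le M$, are uniformly bounded and equicontinuous. Lemma A.2(b) and (9) give
$$
\mathrm E_W\big(\phi_i^2\mid W_t,\ t\le t_i\big)\le1+o(1),
$$
uniformly over windows, arrival sequences and pasts. There are $O(\sqrt n)$ windows, so successive conditioning yields
$$
\sup_q\mathrm E^{\mathrm Q}(\phi^2;\mathcal E)\le\sup_{\boldsymbol\tau}\mathrm E_W\phi^2\le e^{o(\sqrt n)}. \tag{11}
$$

**Step 4: following the route under $\mathrm P$.** In this step, compute each $\phi_i$ from all arrivals. Let $G_i$ be the event that $I_i$ is regular and that $(B^i,H^i,Y^i)$ meets the constraints of $G^-$ if $\lambda_{t_i}>x_i$, or those of $G^+$ otherwise.

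On $G_i$, the process $\lambda$ takes a step in the direction of the route, of size between two positive multiples of $n^{-1/4}$. Meanwhile $x$ moves by $O(n^{-1/2})$. By induction, $|\lambda_{t_i}-x_i|=O(n^{-1/4})$ on $G_0\cap\cdots\cap G_{i-1}$, uniformly in $i$.

If $G_i$ also holds, the bound on $H^i$ gives
$$
N_{t_{i+1}}-N_{t_i}=n(\ell_{i+1}-\ell_i)+O(n^{1/4}).
$$
Summing over windows, we obtain
$$
\rho_i(t_i)=O(n^{-1/4})\qquad\text{on }G_0\cap\cdots\cap G_{i-1}. \tag{12}
$$
The same estimate holds at the end of the last window.

Lemma A.2(a) therefore applies on this intersection. The constraints in $G^\pm$ are open, so the portmanteau theorem and (10) show that, there and for large $n$,
$$
\mathrm P(G_i\mid\mathcal F_{t_i})\ge\tfrac14,\qquad
\mathrm E^{\mathrm P}(\phi_i1_{G_i}\mid\mathcal F_{t_i})\ge\tfrac14\Psi(s_i)\ \text{ if $I_i$ is tested}. \tag{13}
$$
Here $\mathcal F_t$ is the history of $(W,N)$.

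Let $G=\bigcap_iG_i$. By (12), on $G$ the count is below $k$ at the end of the last tested window and at least $k$ by time $t_*+2\epsilon$. Hence $G\subset\mathcal E$, and restricting to the first $k$ arrivals changes no $\phi_i$ on $G$. Successive conditioning in (13) gives
$$
\mathrm P(\tau_k\le t_*+2\epsilon)\ge4^{-T\sqrt n/A},\qquad
\mathrm E^{\mathrm P}(\phi;\mathcal E)\ge4^{-T\sqrt n/A}\prod_{i\text{ tested}}\Psi(s_i). \tag{14}
$$

Since $A$ is arbitrary, the first inequality proves $\log p_n=o(\sqrt n)$.

For the second, note that $\log\Psi(s)\ge\sqrt2\,sA/4-C\log A$ on $[s_-,s_+]$, with $C$ independent of $A$. The sum $(A/\sqrt n)\sum_{i\text{ tested}}s_i$ is a Riemann sum. Combining (8), (11) and (14) therefore gives
$$
\liminf_{n\to\infty}\frac{\log\inf_q\widehat{\mathcal M}_n(q)}{\sqrt n}\ge\frac1{\sqrt2}\int_0^{t_*-\epsilon}s(x(t),\ell(t))\,dt-\frac{C'\log A}{A},
$$
with $C'$ independent of $A$. Let $A\to\infty$, then $\epsilon\downarrow0$, and take the supremum over routes. ∎

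### A.3. Proof of Corollary 4.3

Apply (8) with $\phi=1\{\tau_k\le t_*+2\epsilon\}$. Under uniform sampling, this event has probability $((t_*+2\epsilon)/T)^k$. Under $\mathrm P$, it has probability at least $e^{-O(\sqrt n)}$ by (14). Take logarithms, divide by $n$, and let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

### A.4. Proof of Corollary 4.4

Inequality (8) holds for this sampler as well. In the construction of $\phi$, leave untested every window whose closure contains an inspection date. There are $o(\sqrt n)$ such windows, so the second bound in (14) changes by a factor $e^{o(\sqrt n)}$.

For each remaining tested window, all its arrivals are drawn before $W$ is simulated on it. Condition on everything generated before $W$ is continued past the first of these arrivals. Then $Y^i$ and regularity are determined. The additional drift moves the stopped process $B^i$ by $O(\vartheta_nn^{-1/4})=o(1)$. Lemma A.2(b) thus remains valid, and successive conditioning again gives $\mathrm E^{\mathrm Q}(\phi^2;\mathcal E)\le e^{o(\sqrt n)}$. The rest of Appendix A.2 is unchanged. ∎

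### A.5. Proof of Corollary 5.1

Write $\ell_t=N_t/n$. The process $\lambda_t=(1-\ell_t)X_t$ has the form (1), with
$$
b_t=\kappa\big((1-\ell_{t-})\theta-\lambda_{t-}\big),\qquad v_t^2=\sigma^2(1-\ell_{t-})\big(\lambda_{t-}-(1-\ell_{t-})a_n\big),
$$
$d_i=1/(n-i)$ and $0\le c_t\le\delta$.

Since $X\ge a_n$, Assumption U holds for large $n$ with $\underline\lambda_n=(1-\mu)a_n/2$, provided that $\sqrt n\,a_n\to\infty$. Assumption L always holds, with
$$
U=\{(x,\ell):x>(1-\ell)a\},\qquad s(x,\ell)^2=\sigma^2(1-\ell)\Big(1-\frac{(1-\ell)a}{x}\Big).
$$
In particular, $\Gamma\le\sigma T$.

Take any Lipschitz function $h>a$ with $h(0)=\lambda_0$. Put $\ell(t)=1-\exp(-\int_0^th)$ and $x=(1-\ell)h$. This defines a route if $\ell$ reaches $\mu$ before $T$. A rapidly increasing $h$ makes $t_*$ arbitrarily small. Routes therefore exist, and Corollary 4.3 gives (i).

Now take a level $h_0>a$ with $1-e^{-h_0T}<\mu$. Let $h$ move quickly to $h_0$, stay there until just before $T$, and then rise fast enough to reach the threshold. Shortening the two transitions gives
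$$
\Gamma\ge\sigma T\,e^{-h_0T/2}\sqrt{1-a/h_0}.
$$
If $a=0$, letting $h_0\downarrow0$ shows that $\Gamma=\sigma T$. For small $a>0$, the choice $h_0=\sqrt a$ shows that $\Gamma\to\sigma T$ as $a\downarrow0$. Parts (ii) and (iii) now follow from Theorems 3.1 and 4.1. ∎
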